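\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathds{1}\left[#1\right]}
\newcommand{\percis}{\textsc{PercIS}}

\begin{document}

\title{Simple Percolation Centrality Sample Bounds \\
with a Weighted Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we give a short proof of the main theorem of Cruciani and
Pellegrina, which bounds the number of shortest paths that must be
sampled to approximate the percolation centrality of every node of a
graph.

The existing proof controls the probability of error by formulating and
solving a knapsack linear program with infinitely many variables. We show
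that no optimization is needed. At the stated sample size, each node fails
with probability at most a fixed multiple of its own centrality, and the
theorem follows by adding these probabilities.

The hypotheses and constants are unchanged. The argument is
self-contained, including the tail inequality it uses.
\end{abstract}

\section{Introduction}
Centrality measures rank the nodes of a network by their structural role.
Betweenness~\cite{freeman}, for example, rewards nodes that lie on many
shortest paths. The \emph{percolation centrality} of Piraveenan
et al.~\cite{piraveenan} adapts this idea to a spreading process: every
node has a level of contamination, and a path counts in proportion to the
drop in contamination from its source to its target.

Exact scores are expensive to obtain on large graphs, so they are usually
estimated from randomly drawn shortest paths. Every draw costs a graph
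traversal, which makes the number of draws the central quantity of the
analysis.

Cruciani and Pellegrina~\cite{percis} introduced \percis, an Importance
Sampling algorithm for this task. Their main result (Theorem~1
in~\cite{percis}) gives a sufficient sample size in terms of the maximum
variance, the sum of the centralities, and a likelihood ratio. The number
of nodes does not appear in it. Their proof adapts the method of
Pellegrina and Vandin~\cite{silvan} for betweenness: since the
centralities are unknown, it maximizes a union bound over all their
possible values by solving a relaxed Bounded Knapsack problem. To our
knowledge, no other proof of the theorem has appeared.

In this work we remove that maximization. A union bound may divide the
allowed failure probability $\delta$ according to the true centralities,
because the division occurs only in the analysis. Our contributions are
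the following:
\begin{itemize}
\item we prove the theorem of~\cite{percis} at full strength by giving
each node a share of $\delta$ proportional to its centrality. A single
application of Bennett's inequality shows that the node stays within its
share;
\item we derive everything from the definitions, with no result
of~\cite{percis} or~\cite{silvan} as an input. The proof uses only the
range and the mean of each estimator, so it covers betweenness as well.
\end{itemize}

\textit{Related Works}.
Sample size bounds for betweenness were obtained from the VC-dimension
in~\cite{rk} and from Rademacher averages in~\cite{abra}. Lima
et al.~\cite{lima} used the pseudodimension for a differently normalized
percolation score. The works closest to ours are~\cite{percis,silvan}.
The bound is theirs, and so is the plan of combining Bennett's
inequality~\cite{bennett} with a union bound and the sum of the
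centralities.

Weighted union bounds are a classical device. For betweenness, Borassi and
Natale~\cite{kadabra} give each node its own confidence parameter, which
their algorithm computes from data. Dimension-free bounds for families of
means are studied in~\cite{lgc,kp}. In particular, the moment bounds of
Kontorovich and Painsky~\cite{kp} use the inequality
$\sum_i p_i\psi(p_i)\le\max\psi$ for a probability vector $p$. Our final
summation is the same averaging step, applied to tail probabilities.

Martinez-Taboada and Ramdas~\cite{mtr} recently proved a Bennett inequality
for self-adjoint operators in terms of their intrinsic dimension. For
diagonal matrices it yields a related sample size in closed form, with a
slightly different logarithmic term. We do not use it.

\section{Preliminaries}
This section fixes the notation, which follows~\cite{percis}, and recalls
one tail inequality.

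\subsection{Graphs and Percolation Centrality}
Let $G=(V,E)$ be a finite graph, directed or not. We write $\sigma_{st}$
for the number of shortest paths from $s$ to $t$, and $I(\tau)$ for the
set of nodes of a path $\tau$ other than its endpoints. Let
$\sigma_{st}(v)$ count the shortest paths $\tau$ from $s$ to $t$ with
$v\in I(\tau)$. If $t$ is unreachable from $s$, we read
$\sigma_{st}(v)/\sigma_{st}$ as $0$.

Each node $v$ has a \emph{percolation state} $x_v\in[0,1]$. With
$R(z)=\max\{0,z\}$, put
\[
Z=\sum_{s,t\in V}R(x_s-x_t),\qquad
Z_v=\sum_{s,t\in V\setminus\{v\}}R(x_s-x_t).
\]
As in~\cite{percis}, we assume $Z_v>0$ for all $v$, so that the following
definition makes sense.

\begin{definition}
The percolation centrality of $v\in V$ is
\[
p(v)=\sum_{s,t\in V\setminus\{v\}}
\frac{\sigma_{st}(v)}{\sigma_{st}}\cdot\frac{R(x_s-x_t)}{Z_v}.
\]
\end{definition}

\subsection{Percolation Centrality Approximation}
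The goal is a small additive error at all nodes at once, with probability
at least $1-\delta$.

\begin{definition}
Estimates $\{\tilde p(v),v\in V\}$ form an $\varepsilon$-approximation if
$|\tilde p(v)-p(v)|\le\varepsilon$ for every $v\in V$.
\end{definition}

\subsection{Bennett's Inequality}
Let $h(y)=(1+y)\ln(1+y)-y$, which is positive for $y>0$. We need the
following classical bound~\cite{bennett,blm}. Its textbook proof is
reproduced in the appendix.

\begin{lemma}\label{lem:bennett}
Let $d,w,\varepsilon>0$, and let $Y_1,\dots,Y_\ell$ be i.i.d.\ with
$\E[Y_i]=0$, $|Y_i|\le d$, and $\E[Y_i^2]\le w$. Then
\[
\Pr\biggl(\Bigl|\frac1\ell\sum_{i=1}^{\ell}Y_i\Bigr|>\varepsilon\biggr)
\le 2\exp\biggl(-\frac{\ell w}{d^2}\,
h\Bigl(\frac{\varepsilon d}{w}\Bigr)\biggr).
\]
\end{lemma}

\section{Bounding the Sample Size with a Weighted Union Bound}
Section~\ref{sec:estimator} describes the estimator of~\cite{percis} and
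its first two moments. Section~\ref{sec:analysis} states the theorem and
the idea of our proof, and Section~\ref{sec:comparison} compares it with
the earlier argument. Complete proofs are collected in the appendix.

\subsection{Importance Sampling Distribution and Estimator}
\label{sec:estimator}
A path $\tau$ is drawn from the importance distribution $q$ in two steps.
First, a pair $(s,t)$ is chosen with probability $R(x_s-x_t)/Z$. Then
$\tau$ is chosen uniformly among the shortest paths from $s$ to $t$. If
there are none, $\tau$ is empty and $I(\tau)=\emptyset$.

The importance weight for a node $v$ is the ratio of $R(x_s-x_t)/Z_v$ to
$R(x_s-x_t)/Z$, which is the same for every pair that can be drawn. The
likelihood ratios of~\cite{percis} are therefore
\[
d_v=Z/Z_v,\qquad \hat d=\max_{v\in V}d_v .
\]
Given i.i.d.\ draws $\tau^1,\dots,\tau^\ell$ from $q$, the estimator is
\[
\tilde p(v)=\frac1\ell\sum_{i=1}^{\ell}f_v(\tau^i),\qquad
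f_v(\tau)=d_v\ind{v\in I(\tau)}.
\]
Let $g(x)=x(\hat d-x)$.

\begin{lemma}\label{lem:moments}
For every $v\in V$ we have $0\le f_v\le\hat d$, $\E_q[f_v]=p(v)$, and
$\Var_q[f_v]\le g(p(v))$.
\end{lemma}

\subsection{Analysis of the Sample Size}\label{sec:analysis}
We can now state Theorem~1 of~\cite{percis}, together with the per-node
guarantee~\eqref{eq:node} from which we derive it.

\begin{theorem}\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$, and let $\hat v,\hat\rho>0$ satisfy
\[
\max_{v\in V}\Var_q[f_v]\le\hat v\le\hat d^2/4,\qquad
\sum_{v\in V}p(v)\le\hat d\hat\rho .
\]
Set $\hat x=\hat d/2-\sqrt{\hat d^2/4-\hat v}$, and let $\ell$ be an
integer with
\begin{equation}\label{eq:size}
\ell\ge\sup_{x\in(0,\hat x]}L(x),\qquad
L(x)=\frac{\hat d^2\ln\bigl(\frac{2\hat d\hat\rho}{x\delta}\bigr)}
{g(x)\,h\bigl(\frac{\varepsilon\hat d}{g(x)}\bigr)}.
\end{equation}
Then every $v\in V$ satisfies
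\begin{equation}\label{eq:node}
\Pr\bigl(|\tilde p(v)-p(v)|>\varepsilon\bigr)
\le\delta\,\frac{p(v)}{\hat d\hat\rho},
\end{equation}
and $\{\tilde p(v),v\in V\}$ is an $\varepsilon$-approximation with
probability at least $1-\delta$.
\end{theorem}

The idea is that $L(x)$ is exactly the sample size at which Bennett's
bound, for variance $g(x)$, equals $\delta x/(\hat d\hat\rho)$. For a given
node we use $x=\min\{p(v),\hat x\}$. This value is large enough for $g(x)$
to bound the variance, and small enough for $\delta x/(\hat d\hat\rho)$ to
fit within the node's share of $\delta$.

We add three remarks on the statement. First, the variance is that of a
single draw. It is denoted $\Var_q[\tilde p(v)]$ in~\cite{percis}, where
the proof of Lemma~2 computes it for a single draw. The last part of our
appendix shows that this is the only possible reading. Second,
$\hat v,\hat\rho>0$ is required only for~\eqref{eq:size} to be defined: if
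either is zero, all estimates are exact almost surely. Third, the supremum
is finite and positive, since $L$ is continuous on $(0,\hat x]$ and tends
to $\hat d/\varepsilon$ as $x\to0$.

\subsection{Comparison with the Knapsack Argument}\label{sec:comparison}
Both proofs use the moments of $f_v$, Bennett's inequality, and a union
bound. The proof in~\cite{percis} then continues as follows:
\begin{enumerate}
\item it groups the nodes by centrality and bounds the sum of their failure
probabilities by a linear program, with one variable for each rational
number in $(0,1)$;
\item it identifies this program as the continuous relaxation of a Bounded
Knapsack problem;
\item following~\cite{silvan}, it asserts that an optimal solution is
supported on a single point $x^\star\in(0,\hat x]$, which maximizes the
ratio of the tail bound to $x$;
\item it checks that the optimal value is at most $\delta$.
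\end{enumerate}
Our proof keeps only the algebra of the last step, and applies it directly
to each node. In the language of that program, $\delta/(\hat d\hat\rho)$ is
a dual price for the constraint on the sum of the centralities, which
explains why the constants agree. Checking~\eqref{eq:node} requires neither
the program nor duality.

Several side issues disappear with the first three steps. One no longer has
to treat centralities that are irrational or equal to $1$, to ask whether a
maximum over the half-open interval $(0,\hat x]$ is attained, or to justify
discarding the knapsack items above $\hat x$.

Finally, the graph enters our proof only through the facts
$0\le f_v\le\hat d$ and $\E_q[f_v]=p(v)$. Theorem~\ref{thm:main} thus holds
for any countable family of functions with values in $[0,\hat d]$, with
their means in place of $p(v)$ and with arbitrary dependence among them.
The case $\hat d=1$ covers the betweenness setting of~\cite{silvan}.

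\section{Conclusion}
We proved the sample size bound behind \percis\ by assigning each node a
failure probability proportional to its centrality. This replaces the
knapsack analysis by one inequality per node and a sum, with no loss in the
constants. The theorem takes $\hat v$ and $\hat\rho$ as given; we did not
revisit the procedures of~\cite{percis} that estimate them.

\begin{thebibliography}{99}
\bibitem{freeman}
L.~C. Freeman, ``A set of measures of centrality based on betweenness,''
\emph{Sociometry}, vol.~40, no.~1, 1977.

\bibitem{piraveenan}
M.~Piraveenan, M.~Prokopenko, and L.~Hossain, ``Percolation centrality:
Quantifying graph-theoretic impact of nodes during percolation in
networks,'' \emph{PLoS ONE}, vol.~8, no.~1, 2013.

\bibitem{percis}
A.~Cruciani and L.~Pellegrina, ``Fast percolation centrality approximation
with importance sampling,'' arXiv:2509.11454, 2025.

\bibitem{silvan}
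L.~Pellegrina and F.~Vandin, ``SILVAN: Estimating betweenness centralities
with progressive sampling and non-uniform Rademacher bounds,''
\emph{ACM Trans. Knowl. Discov. Data}, 2023, arXiv:2106.03462.

\bibitem{rk}
M.~Riondato and E.~M. Kornaropoulos, ``Fast approximation of betweenness
centrality through sampling,'' \emph{Data Min. Knowl. Discov.}, vol.~30,
no.~2, 2016.

\bibitem{abra}
M.~Riondato and E.~Upfal, ``ABRA: Approximating betweenness centrality in
static and dynamic graphs with Rademacher averages,'' \emph{ACM Trans.
Knowl. Discov. Data}, vol.~12, no.~5, 2018.

\bibitem{lima}
A.~M. de~Lima, M.~V.~G. da~Silva, and A.~L. Vignatti, ``Estimating the
percolation centrality of large networks through pseudo-dimension
theory,'' in \emph{Proc. KDD}, 2020.

\bibitem{bennett}
G.~Bennett, ``Probability inequalities for the sum of independent random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~57, no.~297, 1962.

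\bibitem{kadabra}
M.~Borassi and E.~Natale, ``KADABRA is an adaptive algorithm for
betweenness via random approximation,'' \emph{ACM J. Exp. Algorithmics},
vol.~24, 2019, arXiv:1604.08553.

\bibitem{lgc}
D.~Cohen and A.~Kontorovich, ``Local Glivenko--Cantelli,'' in
\emph{Proc. COLT}, 2023, arXiv:2209.04054.

\bibitem{kp}
A.~Kontorovich and A.~Painsky, ``Distribution estimation under the infinity
norm,'' \emph{J. Mach. Learn. Res.}, vol.~26, no.~162, 2025,
arXiv:2402.08422.

\bibitem{mtr}
D.~Martinez-Taboada and A.~Ramdas, ``Intrinsic dimension concentration
inequalities for self-adjoint operators,'' arXiv:2602.13465, 2026.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities:
A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\end{thebibliography}

\appendix

\subsection{Missing Proofs}
We prove the three statements in the order in which they appear.

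\begin{proof}[Proof of Lemma~\ref{lem:bennett}]
Put $u=w/d^2$, $y=\varepsilon d/w$, and $\lambda=\ln(1+y)$, so that
$\varepsilon/d=uy$. Since $|Y_i/d|\le1$, we have $\E[(Y_i/d)^k]\le u$ for
all $k\ge2$. Expanding the exponential and using $\E[Y_i]=0$,
\[
\E\bigl[e^{\lambda Y_i/d}\bigr]\le1+u\sum_{k\ge2}\frac{\lambda^k}{k!}
=1+u(y-\lambda)\le e^{u(y-\lambda)}.
\]
By independence and Markov's inequality,
\[
\Pr\Bigl(\sum_i Y_i>\ell\varepsilon\Bigr)
\le e^{\ell u(y-\lambda)-\lambda\ell uy}=e^{-\ell u\,h(y)}.
\]
Adding the same bound for the variables $-Y_i$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The range is clear from $0<d_v\le\hat d$. A path with endpoint $v$ does not
have $v$ as an internal node, so
\[
\E_q[f_v]=\frac{Z}{Z_v}\sum_{s,t\in V\setminus\{v\}}
\frac{R(x_s-x_t)}{Z}\cdot\frac{\sigma_{st}(v)}{\sigma_{st}}=p(v).
\]
Since $f_v^2\le\hat d f_v$, we get
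$\Var_q[f_v]\le\hat d\,p(v)-p(v)^2=g(p(v))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $v\in V$. If $p(v)=0$, then $f_v=0$ almost surely and \eqref{eq:node}
holds. Otherwise let $x=\min\{p(v),\hat x\}\in(0,\hat x]$. The variance of
$f_v$ is at most $g(p(v))$ by Lemma~\ref{lem:moments}, and at most
$\hat v=g(\hat x)$ by hypothesis. Hence it is at most $g(x)$, which is
positive because $0<x\le\hat d/2$.

Apply Lemma~\ref{lem:bennett} to $Y_i=f_v(\tau^i)-p(v)$ with $d=\hat d$ and
$w=g(x)$. Using $\ell\ge L(x)$ and then $x\le p(v)$,
\begin{align*}
\Pr\bigl(|\tilde p(v)-p(v)|>\varepsilon\bigr)
&\le2\exp\biggl(-\frac{\ell g(x)}{\hat d^2}\,
h\Bigl(\frac{\varepsilon\hat d}{g(x)}\Bigr)\biggr)\\
&\le\frac{\delta x}{\hat d\hat\rho}
\le\frac{\delta\,p(v)}{\hat d\hat\rho}.
\end{align*}
This is~\eqref{eq:node}. Summing over $v$, the probability that some node
has error greater than $\varepsilon$ is at most
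$\delta\sum_v p(v)/(\hat d\hat\rho)\le\delta$.
\end{proof}

\subsection{The Variance Hypothesis}
This part is not used in the proofs above. It shows that the theorem would
be false if $\hat v$ were only required to bound the variance of the
average of all $\ell$ draws, so our formulation gives nothing up.

Take the directed path $a\to b\to c$ with states $1,\frac12,0$. Then
$\hat d=4$, $p(a)=p(c)=0$, $p(b)=1$, and $f_b$ is uniform on $\{0,2\}$.
Choose $\hat\rho=1/4$, $\delta=1/2$, $\hat v=\varepsilon$, and
$\ell=\lceil\sup_x L(x)\rceil$. Since $\ell\ge4/\varepsilon$, the variance
of the average is $1/\ell\le\hat v$.

For $x\in(0,\hat x]$, put $y=4\varepsilon/g(x)$. Then $y\ge4$ and
$1/x\le y/\varepsilon$. By concavity of the logarithm,
$h(y)=\int_0^y\ln(1+z)\,dz\ge\frac y2\ln(1+y)$. Therefore
\[
L(x)\le\frac{8\ln(4y/\varepsilon)}{\varepsilon\ln(1+y)}
\le\frac8\varepsilon\Bigl(1+\ln\frac4\varepsilon\Bigr).
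\]
As $\varepsilon\to0$ we thus have $\ell\to\infty$ and
$\varepsilon\sqrt\ell\to0$. By the central limit theorem,
$\Pr(|\tilde p(b)-p(b)|\le\varepsilon)$ tends to $0$, so it is eventually
smaller than $1-\delta$.

\end{document}
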